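# A Threshold at One Half for Truthful Settlement in the Single-Slot Auto-bidding Meta-Game

Claude

*Autonomous unpublished manuscript*

## Abstract

An end-of-day rebate is known to make truthful target reporting a dominant strategy in the Auto-bidding Meta-Game when impressions are sold at first price. Under other pricing rules that guarantee rests on an unverified monotonicity assumption. We determine exactly which rules support it in every market. Our setting has single-slot auctions, uniform bids at a pacing equilibrium, utility-maximizing advertisers and exact allocation information. The price $\pi(h,s)$ may be any continuous, monotone, scale-free function of the two highest scores that lies between them. We prove that a dominant-strategy incentive compatible (DSIC) settlement exists for every market and multiplier cap if and only if $\pi(th,s/t)\ge\pi(h,s)$ for all $t>1$ and $h\ge s$. For the hybrid price $\lambda h+(1-\lambda)s$, the condition is $\lambda\ge 1/2$. When it fails and the cap is large, a three-advertiser market defeats every equilibrium selection and every payment rule. For $\lambda<1/2$, a restricted menu of targets restores DSIC in all markets exactly when its positive entries are a factor $(1-\lambda)/\lambda$ or more apart. Truthful targets yield at least a $(1+\sqrt\lambda)/2$ fraction of optimal welfare, and this bound is tight. For $\lambda\ge1/2$ and a cap of at least $1/\lambda$, the DSIC guarantee extends to binding public budgets.

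## 1 Introduction

An advertiser using a Target-CPA (tCPA) product reports one number, the average price it will accept per conversion. The platform turns this number into bids. Anonymous (2026) calls the resulting game over reports the *Auto-bidding Meta-Game* (AMG) and shows that a transfer after the auction can make it truthful. The transfer replaces gross spend with the payment of Myerson (1981), so it works whenever conversions are non-decreasing in the advertiser's own report.

At first price, this monotonicity is immediate, because every advertiser bids its target. Under other rules, one advertiser's bid also sets its rivals' prices. Raising a target makes those rivals adjust their bids, which changes further prices in turn. Anonymous (2026) therefore states DSIC conditionally beyond first price, and proves a welfare guarantee only at first price. At the other extreme, second price is known to be manipulable (Li & Tang, 2022; Alimohammadi et al., 2023).

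We locate the boundary between these extremes. A truthful settlement always exists precisely when the price responds at least as strongly, in relative terms, to the winner's score as to the runner-up's. Appendix B compares our results with earlier work and credits the ideas we borrow.

### 1.1 Our Results

All results concern the single-slot, uniform-bidding model of Section 2 with exact allocation information. Write $\pi_\lambda$ for the rule with weight $\lambda$ on the top score and $1-\lambda$ on the second.

- **A characterization of the rules that admit a DSIC settlement (Theorem 1).** A condition on the pricing rule alone, which we call *balance*, is necessary and sufficient for a DSIC settlement to exist for all markets and caps. It extends the unconditional guarantee of Anonymous (2026) from $\lambda=1$ to all $\lambda\ge1/2$, and shows that no smaller $\lambda$ works. The market may have any number of advertisers, arbitrary correlations and ties.
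- **The exact cost of falling below the threshold (Theorem 2).** For $\lambda<1/2$, DSIC is recovered by offering only targets that differ by a factor of at least $(1-\lambda)/\lambda$. No finer menu works for all markets and caps. At second price, no menu with two positive targets does.
- **Welfare and budgets (Theorem 3, Corollary 4, Theorem 5).** Under $\pi_\lambda$, the tight welfare ratio at truthful targets is $(1+\sqrt\lambda)/2$. For $\lambda\ge1/2$ and a cap of at least $1/\lambda$, we prove two further results. The platform obtains full efficiency if it may translate targets before pacing. Without any translation, the settlement remains DSIC and affordable under binding public budgets.

## 2 Preliminaries

### 2.1 Markets, pricing rules and pacing

There are $N$ advertisers. An impression is a vector $q\in[0,1]^N$ of conversion rates, and a *market* is a finite Borel measure $\mu$ on such vectors. This covers both a finite log and the expected traffic of a random day.

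**Definition 1 (Pricing rule).** *A pricing rule is a continuous function $\pi(h,s)$ on $\{h\ge s\ge0\}$ that is non-decreasing in both arguments, satisfies $\pi(ch,cs)=c\,\pi(h,s)$ for $c>0$, and obeys $s\le\pi(h,s)\le h$.*

Here $h$ is the winner's score and $s$ is the runner-up's. In particular, $\pi(h,h)=h$. Our running example is

$$\pi_\lambda(h,s)=\lambda h+(1-\lambda)s,\qquad \lambda\in[0,1].$$

Advertiser $i$ has a per-conversion bid $b_i>0$. On impression $q$, its score is $h_i=b_iq_i$ and its best rival's score is $s_i=\max_{k\ne i}b_kq_k$, or zero if it has no rival. An *allocation for $b$* is a measurable family of shares $x_i(q)\ge0$ that divides every impression $q\neq0$ completely among the advertisers with the highest score. We set $x_i(0)=0$. Conversions and gross spend are

$$G_i=\int x_iq_i\,d\mu,\qquad C_i=\int x_i\,\pi(h_i,s_i)\,d\mu .$$

Any product with a zero share is read as zero.

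The pacing layer receives targets $\tau_i$ and chooses multipliers $b_i/\tau_i$ up to a finite cap $A>1$. An advertiser with target zero is removed from the market and has $G_i=C_i=0$.

**Definition 2 (Pacing equilibrium).** *Bids $b$ and an allocation $x$ for $b$ form an equilibrium at positive targets $\vec\tau$ if, for every $i$:*

- *(E1) $\tau_i\le b_i\le A\tau_i$ and $C_i\le\tau_iG_i$;*
- *(E2) $C_i=\tau_iG_i$ unless $b_i=A\tau_i$;*
- *(E3) $b_i=\tau_i$ if $G_i=0$.*

Conditions (E1) and (E2) are those of Li & Tang (2022), with a general pricing rule. They do not determine the bid of an advertiser that wins nothing, so (E3) sets it to the target. Our uniqueness and "every selection" statements use this convention. The characterizations of implementability hold with or without it, because our counterexample uses only (E1) and (E2). Equilibria always exist (Lemma 1 in Appendix A).

We call the cap *inactive* if $A\,\pi(1,0)\ge1$. For $\pi_\lambda$, this means $A\ge1/\lambda$. Since $C_i\ge\pi(1,0)\,b_iG_i$, an inactive cap gives $C_i=\tau_iG_i$ in every equilibrium.

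### 2.2 Advertisers and settlements

Advertiser $i$ has a private per-conversion value $v_i\in[0,\bar v]$. Its utility is $v_iG_i-P_i$, where $P_i$ is its net payment. A mechanism is *DSIC* if reporting $v_i$ maximizes this utility against all rival reports. It is *individually rational* (IR) if truthful utility is always non-negative.

**Definition 3 (Settlement mechanism).** *A menu is a closed set $T\subseteq[0,\bar v]$ containing $0$. A settlement mechanism over $T$ rounds each report down to $T$, selects an equilibrium at the rounded targets, and then transfers $C_i-P_i$ to advertiser $i$. The menu is* implementable *under $\pi$ if, for every $N$, market and cap, some settlement mechanism over $T$ is DSIC.*

The unrestricted AMG has $T=[0,\bar v]$. We write $G_i(z;\vec\tau_{-i})$ for the conversions selected when $i$ reports $z$. Along this curve, rivals' reports are fixed but their bids return to equilibrium.

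We use the following form of Myerson's (1981) lemma. If every $G_i(\cdot\,;\vec\tau_{-i})$ is non-negative and non-decreasing, then the payment

$$P_i(\vec\tau)=\tau_i\,G_i(\tau_i;\vec\tau_{-i})-\int_0^{\tau_i}G_i(z;\vec\tau_{-i})\,dz \tag{1}$$

is non-negative, DSIC and IR. If some such curve is not non-decreasing, no payment is DSIC. We call an equilibrium selection *monotone* if all its curves are non-decreasing.

## 3 Mechanism Design

### 3.1 The pricing rules that admit a DSIC settlement

**Definition 4 (Balance).** *For $t>1$, a pricing rule is $t$-balanced if*

$$\pi(th,s/t)\ \ge\ \pi(h,s)\qquad\text{for all }h\ge s\ge0. \tag{2}$$

*It is strictly $t$-balanced if the inequality is strict whenever $h>0$. It is (strictly) balanced if it is (strictly) $t$-balanced for every $t>1$.*

By homogeneity, $\pi$ is balanced exactly when $\pi(1,r)/\sqrt r$ is non-increasing on $(0,1]$. For a differentiable rule, this says that the elasticity of the price in the winner's score is at least $1/2$. For the hybrid rule,

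$$\pi_\lambda(th,s/t)-\pi_\lambda(h,s)=(t-1)\Big(\lambda h-\frac{(1-\lambda)s}{t}\Big). \tag{3}$$

Thus $\pi_\lambda$ is $t$-balanced if and only if $\lambda t\ge1-\lambda$. It is strictly balanced for $\lambda\ge1/2$ and is not balanced for $\lambda<1/2$.

**Theorem 1 (Characterization).** *The full menu $[0,\bar v]$ is implementable under a pricing rule $\pi$ if and only if $\pi$ is balanced. More precisely:*

1. (Sufficiency.) *If $\pi$ is balanced, every market and cap admit a monotone selection, which is DSIC and IR with payment (1). If the cap is inactive, the transfer is the rebate $\int_0^{\tau_i}G_i(z;\vec\tau_{-i})\,dz\ge0$.*
2. (Every selection.) *If $\pi$ is strictly balanced, equilibrium bids are unique and every selection is monotone.*
3. (Necessity.) *Suppose $\pi$ is not $t$-balanced, and let $\tau>0$. For every sufficiently large cap, there is a market with three advertisers and five impression types in which advertiser 1 gets strictly fewer conversions in every equilibrium at $(t\tau,\tau,\tau)$ than in any equilibrium at $(\tau,\tau,\tau)$. In that market, no settlement mechanism over a menu containing $\tau$ and $t\tau$ is DSIC.*

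At first price, equilibrium bids equal targets, and parts (1) and (2) give the rebate mechanism of Anonymous (2026). Part (3) compares all equilibria, so it also rules out randomized selections that are truthful only in expectation.

**Why one half.** Consider an advertiser that buys only impressions with conversion rate $1$ and runner-up score $s$. Under $\pi_\lambda$, it meets its target by bidding $(\tau-(1-\lambda)s)/\lambda$. A change in $s$ is therefore reversed and multiplied by $(1-\lambda)/\lambda$.

Two such advertisers in sequence restore the original direction of the change, and amplify it when $\lambda<1/2$. An advertiser that raises its bid can then be overtaken by the response it triggered. Part (3) makes this precise for every unbalanced rule.

The positive direction rests on the following comparison.

**Proposition 1 (Comparison of equilibria).** *Let the positive profiles $\vec\tau$ and $\vec\tau'$ differ only in coordinate $i$, with $\theta=\tau_i'/\tau_i>1$. Suppose $\pi$ is strictly $t$-balanced for every $t\ge\theta$. Then $G_i'\ge G_i$ for any equilibrium at $\vec\tau$ and any equilibrium at $\vec\tau'$.*

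The proof, in Appendix A, examines the advertisers whose bids move by the largest factor. If their bids move up, at least one of them keeps or increases its conversions. Strict balance then shows that this advertiser could not have met its old target. It must therefore be the advertiser whose target rose.

**Remark 1 (Estimation).** For a monotone selection, the payment-error argument of Anonymous (2026) carries over. Computing (1) from a curve within $\epsilon$ of $G_i$ changes each payment by at most $2\epsilon\bar v$, so a deviation gains at most $4\epsilon\bar v$. Away from first price, the curve being estimated must include rivals' bid adjustments.

### 3.2 Below the threshold: coarse menus

An unbalanced rule may amplify changes only up to a certain size. Define

$$\kappa(\pi)=\sup\big(\{1\}\cup\{t>1:\pi\text{ is not }t\text{-balanced}\}\big)\in[1,\infty].$$

By (3), $\kappa(\pi_\lambda)=\max\{1,(1-\lambda)/\lambda\}$, with $\kappa(\pi_0)=\infty$.

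**Theorem 2 (Implementable menus).** *A menu $T$ is implementable under $\pi$ if*

$$\tau'/\tau\ \ge\ \kappa(\pi)\qquad\text{for all }0<\tau<\tau'\text{ in }T. \tag{4}$$

*The mechanism can be chosen IR, with a non-negative rebate whenever the cap is inactive. For $\pi=\pi_\lambda$, condition (4) is also necessary.*

For example, at $\lambda=1/3$ the platform can offer targets that double from one to the next. Any two closer positive targets fail in some market with a large cap.

### 3.3 Welfare

Let $W=\sum_iv_iG_i$ and $W^{\mathrm{opt}}=\int\max_iv_iq_i\,d\mu$. Unequal multipliers can distort the ranking even when targets are truthful. The next theorem gives the worst-case loss.

**Theorem 3 (Welfare at truthful targets).** *Suppose $\pi\ge\pi_\lambda$ pointwise. Every equilibrium at $\vec\tau=\vec v$ satisfies*

$$W\ \ge\ \frac{1+\sqrt\lambda}{2}\,W^{\mathrm{opt}}.$$

*For $\pi=\pi_\lambda$ with $\lambda>0$ and an inactive cap, the constant cannot be improved. For $\lambda\ge1/2$, it cannot be improved even by selecting the best equilibrium.*

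The endpoints are first-price optimality and the factor $1/2$ known for truthful auctions (Aggarwal et al., 2019). For $\lambda\ge1/2$, the DSIC mechanism of Theorem 1 attains more than $85\%$ of optimal welfare.

For $0<\lambda<1/2$, put $\kappa=(1-\lambda)/\lambda$ and use the menu $\{0\}\cup\{\bar v\kappa^{-n}:n\ge0\}$. Rounding reduces each value by a factor of at most $\kappa$. Theorems 2 and 3 then give a DSIC mechanism with welfare at least $(1+\sqrt\lambda)W^{\mathrm{opt}}/(2\kappa)$.

Uniqueness also lets the platform remove the loss entirely. Doing so requires an intervention beyond Definition 3.

**Corollary 4 (Efficiency with translated targets).** *Let $\pi$ be strictly balanced and the cap inactive. Knowing the market, the platform can map reports $\vec\tau$ to internal targets at which every equilibrium has bids $b=\vec\tau$. With payment (1), the resulting mechanism is DSIC, IR and welfare-optimal at truthful reports. Its transfer is a non-negative rebate.*

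The outcome is that of VCG. The corollary shows that the existing auction and pacing layer produce it in every equilibrium.

## 4 Binding Budgets

Suppose now that advertiser $i$ also has a public budget $B_i\in(0,\infty]$. A *budgeted equilibrium* is a pair $(b,x)$, with $x$ an allocation for $b$, such that

$$0<b_i\le A\tau_i,\qquad C_i\le\min\{\tau_iG_i,B_i\}\qquad\text{for all }i,$$

and every advertiser with $C_i<B_i$ satisfies (E1)–(E3). An advertiser that exhausts its budget may bid below its target. Infinite budgets recover Definition 2.

**Theorem 5 (DSIC under public budgets).** *Let $\pi$ be strictly balanced and the cap inactive. For every market and all public budgets, budgeted equilibria exist, their bids are unique, and every selection over the full menu is monotone. Payment (1) is DSIC and IR, and satisfies*

$$0\le P_i\le C_i\le B_i .$$

The transfer is therefore still a rebate, and neither gross nor net spend exceeds the budget. For these rules, including first price, this settles the monotonicity and payment-feasibility conditions left open in Appendix I of Anonymous (2026).

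## 5 Conclusion

Among the pricing rules of Definition 1, balance determines whether a transfer can make the single-slot AMG truthful for all markets and caps. For hybrid prices, the threshold is a first-price weight of one half. Below it, targets must be spaced by a factor of $(1-\lambda)/\lambda$.

Our results concern equilibria. We do not prove that a particular controller reaches one, and in boundary cases our monotone selection comes from compactness rather than an algorithm. The impossibility is a worst-case statement, so a particular second-price market may still be monotone. Multiple slots and private budgets remain open.

## A Deferred Proofs

Primes denote quantities belonging to the second of two outcomes. When the shares do not matter, we identify an equilibrium with its pair $(b,G)$. Identity (5) below justifies this.

### A.1 Existence and limits

Let $\mathcal K$ be the set of vectors $(\int x_iq_i\,d\mu)_i$ over measurable $x\ge0$ with $\sum_ix_i\le1$. These shares form a weak-\* compact convex subset of $L^\infty(\mu)^N$, so $\mathcal K$ is compact and convex.

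For $b>0$, maximizing $b\cdot G$ amounts to giving almost every nonzero impression to a highest score. The conversion vectors of allocations for $b$ are therefore exactly

$$\Gamma(b)=\arg\max_{G\in\mathcal K}\ b\cdot G.$$

This correspondence has nonempty convex values and a closed graph.

A tied winner pays its own score. Hence, however ties are split,

$$C_i=b_iG_i-\Delta_i(b),\qquad \Delta_i(b):=\int\big[h_i-\pi(h_i,\min\{h_i,s_i\})\big]\,d\mu\ \ge0. \tag{5}$$

The function $\Delta_i$ is continuous by dominated convergence.

We need one fact about advertisers whose conversions vanish. Suppose $b^n\to b>0$, $G^n\in\Gamma(b^n)$, $G^n\to G$ and $G_i=0$. Then

$$\Delta_i(b^n)\le\delta_nG_i^n\qquad\text{for some }0\le\delta_n\to0. \tag{6}$$

Indeed, $G\in\Gamma(b)$ and $G_i=0$ imply $s_i\ge b_iq_i$ almost everywhere. With $\rho_n=\min_kb_k^n/b_k\to1$, this gives $s_i^n\ge\rho_nb_iq_i$. The integrand of $\Delta_i(b^n)$ vanishes unless $h_i^n>s_i^n$. In that case $i$ wins the whole impression, and the integrand is at most $h_i^n-s_i^n\le(b_i^n-\rho_nb_i)q_i$. Take $\delta_n=b_i^n-\rho_nb_i$.

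**Lemma 1.** *Fix a pricing rule, a market, a cap and positive targets.*

*(a) A budgeted equilibrium exists for all budgets in $(0,\infty]$. In particular, an equilibrium exists.*

*(b) Let $\pi^n(h,s)=(1-1/n)\pi(h,s)+h/n$. Any limit of equilibria $(b^n,G^n)$ for $\pi^n$, along a subsequence $n\to\infty$, is an equilibrium for $\pi$.*

*Proof.* (a) Let $M$ be the total mass of $\mu$, and put $\ell_i=\min\{\tau_i,B_i/(M+1)\}>0$. For $\eta\in(0,1]$, define

$$\Phi_i(b,G)=\min\Big\{A\tau_i,\ \ \tau_i+\frac{\Delta_i(b)}{G_i+\eta},\ \ \frac{B_i+\Delta_i(b)}{G_i+\eta}\Big\}\in[\ell_i,A\tau_i].$$

Kakutani's theorem gives a fixed point of $(b,G)\mapsto\{\Phi(b,G)\}\times\Gamma(b)$ on $\prod_i[\ell_i,A\tau_i]\times\mathcal K$. Choose $\eta_n\to0$ so that the fixed points $(b^n,G^n)$ converge to some $(b,G)$. Then $G\in\Gamma(b)$.

The bid $b_i^n$ is at most each of the last two terms. Multiplying these inequalities by $G_i^n+\eta_n$ and taking limits gives $C_i\le\tau_iG_i$ and $C_i\le B_i$, by (5).

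Suppose $C_i<B_i$. For large $n$, the third term then exceeds $b_i^n$, so $b_i^n$ is the minimum of the first two. This gives $b_i\ge\tau_i$. If $b_i<A\tau_i$, then $b_i^n$ eventually equals the second term, and $C_i=\tau_iG_i$ follows. If $G_i=0$, then (6) gives $b_i^n\le\tau_i+\delta_n$, so $b_i=\tau_i$.

(b) Under $\pi^n$, identity (5) holds with $(1-1/n)\Delta_i$ in place of $\Delta_i$. Thus spends converge, and (E1) and (E2) pass to the limit.

Suppose $G_i=0$. If $G_i^n=0$, then $b_i^n=\tau_i$. Otherwise, (E1) and (6) give $(b_i^n-\tau_i)G_i^n\le\delta_nG_i^n$. In both cases $\tau_i\le b_i^n\le\tau_i+\delta_n$, which proves (E3). $\square$

### A.2 Comparing two equilibria

The *distortion* between positive bid vectors $b$ and $b'$ is

$$t=\max_k\max\{b_k'/b_k,\ b_k/b_k'\}.$$

For every advertiser and impression, it gives $s_k/t\le s_k'\le ts_k$.

**Lemma 2.** *Let $x,x'$ be allocations for bids $b,b'$ with distortion $t>1$. Suppose $S=\{k:b_k'=tb_k\}$ is nonempty and $\pi$ is strictly $t$-balanced.*

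*(a) Some $k\in S$ has $G_k'\ge G_k$.*

*(b) Every $k\in S$ with $G_k'>0$ has $C_k'-b_kG_k'>C_k-b_kG_k$.*

*(c) If the outcomes are equilibria at $\vec\tau$ and $\vec\tau'$, then every $k\in S$ with $\tau_k'\le\tau_k$ has $G_k'<G_k$.*

*Proof.* (a) Consider an impression on which some member of $S$ has a positive share under $x$. Let $h>0$ be its top score under $b$. Under $b'$, that member scores $th$, nobody scores more, and everyone outside $S$ scores strictly less. Thus $x'$ gives the whole impression to members of $S$ whose score under $b$ was $h$.

It follows that $\sum_{k\in S}x_k'b_kq_k\ge\sum_{k\in S}x_kb_kq_k$ on every impression. Integration gives $\sum_{k\in S}b_k(G_k'-G_k)\ge0$, which proves (a).

(b) Write $h=b_kq_k$, $s=s_k$ and $s'=s_k'$. We claim that

$$x_k'\big[\pi(th,s')-h\big]\ \ge\ x_k\big[\pi(h,s)-h\big],$$

with strict inequality wherever $x_k'>0$.

If $h>s$, then $th>s'$, so both shares equal one. Monotonicity and strict balance give $\pi(th,s')\ge\pi(th,s/t)>\pi(h,s)$.

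If $h\le s$, the right side is zero, because $k$ either loses or pays $h$ in a tie. If also $x_k'>0$, then $h>0$ and $s'\ge h/t$. Hence $\pi(th,s')\ge\pi(th,h/t)>\pi(h,h)=h$.

This proves the claim. Since $G_k'>0$, the inequality is strict on a set of positive measure, and integration proves (b).

(c) We have $b_k<b_k'\le A\tau_k'\le A\tau_k$, so (E2) gives $C_k=\tau_kG_k$. Also $b_k'>b_k\ge\tau_k\ge\tau_k'$, so (E3) gives $G_k'>0$. By (b) and $C_k'\le\tau_kG_k'$,

$$(\tau_k-b_k)G_k'\ \ge\ C_k'-b_kG_k'\ >\ (\tau_k-b_k)G_k .$$

Because $b_k\ge\tau_k$, this forces $G_k'<G_k$. $\square$

**Restatement.** If only $i$'s target rises, by a factor $\theta$, and $\pi$ is strictly $t$-balanced for all $t\ge\theta$, then $G_i'\ge G_i$ for any two equilibria.

*Proof of Proposition 1.* Let $t\ge1$ be the distortion between the two bid vectors.

*Case 1: $t\ge\theta$.* Then $t>1$ and $\pi$ is strictly $t$-balanced. Suppose some $k$ has $b_k=tb_k'$, and apply Lemma 2 with the outcomes exchanged. No target rises in that direction, so parts (a) and (c) contradict each other.

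The distortion is therefore attained by a rising bid, and $S$ is nonempty. By (a), some $k\in S$ has $G_k'\ge G_k$. By (c), its target strictly rose. Hence $k=i$.

*Case 2: $t<\theta$.* Put $y=b_i'/t$. Then $\tau_i<y\le b_i$ and $s_i'/t\le s_i$. Since $b_i'\le tA\tau_i<A\tau_i'$, condition (E2) gives

$$C_i'/t=\tau_i'G_i'/t\ \ge\ \tau_iG_i'.$$

We claim that, on every impression,

$$x_i'\big[\pi(yq_i,s_i'/t)-yq_i\big]\ \le\ x_i\big[\pi(b_iq_i,s_i)-yq_i\big]. \tag{7}$$

If $yq_i>s_i'/t$, then $x_i'=1$ and the left bracket is non-positive. Whenever $x_i>0$, it is also at most the right bracket, by monotonicity. Since $x_i\le1$, inequality (7) follows.

If $yq_i\le s_i'/t$, the left side is zero. Whenever $x_i>0$, we have $\pi(b_iq_i,s_i)\ge s_i\ge s_i'/t\ge yq_i$. The right side is therefore non-negative.

Integrating (7) and using homogeneity gives

$$(\tau_i-y)G_i'\ \le\ C_i'/t-yG_i'\ \le\ C_i-yG_i\ \le\ (\tau_i-y)G_i .$$

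As $y>\tau_i$, we conclude that $G_i'\ge G_i$. $\square$

### A.3 The positive results

**Restatement.** Every menu satisfying (4) admits a monotone selection. For a strictly balanced rule, bids are unique and every selection is monotone.

*Proof of Theorem 1(1), Theorem 1(2) and sufficiency in Theorem 2.*

*(1) Strictly balanced rules.* Suppose two equilibria at the same targets have different bids. After exchanging them if necessary, the set $S$ of Lemma 2 is nonempty. Parts (a) and (c) then contradict each other, so bids are unique.

Proposition 1 shows that every selection is monotone between positive reports. A zero report gives zero conversions. This proves Theorem 1(2).

*(2) A monotone selection under (4).* By the definition of $\kappa$ and continuity, $\pi$ is $t$-balanced for every $t>1$ with $t\ge\kappa(\pi)$. The pricing rule $\pi^n$ of Lemma 1(b) is strictly $t$-balanced for all such $t$.

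For each $n$, choose any equilibrium $\sigma^n(\vec\tau)=(b,G)$ for $\pi^n$ at each $\vec\tau\in T^N$. Give removed advertisers bid zero. By (4) and Proposition 1, the selection $\sigma^n$ is monotone on $T^N$.

These selections lie in the product space $([0,A\bar v]^N\times\mathcal K)^{T^N}$, which is compact by Tychonoff's theorem. Let $\sigma$ be a cluster point. For any two profiles, some subsequence of $\sigma^n$ converges to $\sigma$ at both, because the corresponding two-factor product is metrizable. Lemma 1(b) shows that every $\sigma(\vec\tau)$ is an equilibrium for $\pi$. Each monotonicity inequality involves two profiles, so it also holds for $\sigma$.

*(3) Payments.* Rounding down preserves monotonicity, so payment (1) is DSIC and IR. Let $r\in T$ be the rounded value of $\tau_i$. Conversions are constant on $[r,\tau_i]$, and therefore

$$P_i=rG_i-\int_0^rG_i(z;\vec\tau_{-i})\,dz.$$

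With an inactive cap, $C_i=rG_i$, and the transfer is the non-negative integral. This proves sufficiency in Theorem 2. A balanced rule has $\kappa(\pi)=1$, so taking $T=[0,\bar v]$ gives Theorem 1(1). $\square$

### A.4 The negative results

**Restatement.** If $\pi$ is not $t$-balanced, then for every sufficiently large cap there is a three-advertiser market in which multiplying advertiser 1's target by $t$ strictly reduces its conversions, whichever equilibria are selected.

*Proof of Theorem 1(3).* We first allow arbitrary positive targets and non-negative conversion rates, and normalize at the end.

*(0) The market.* Choose $h\ge s$ with $\pi(th,s/t)<p:=\pi(h,s)$. Monotonicity forces $s>0$. By continuity, there are $H>h$ and $Y>tH$ such that $p_0:=\pi(Y,s/t)<p$. Thus

$$0<s/t\le p_0<p\le h<H<Y/t,\qquad s\le p .$$

Fix any cap $A\ge Y/p_0$. The market has the following impression types.

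| Type | Mass | $q_1$ | $q_2$ | $q_3$ |
|---|---|---|---|---|
| $Z$ | $L$ | $1$ | $0$ | $0$ |
| $J_2$ | $m$ | $s/t$ | $1$ | $0$ |
| $K_2$ | $md$ | $Y$ | $1$ | $0$ |
| $J_3$ | $1$ | $0$ | $s/Y$ | $1$ |
| $K_3$ | $w$ | $H$ | $0$ | $1$ |

Choose positive $d$, $w$ and $m$, in that order, such that

$$d(H-h)>h,\qquad wY<p-p_0,\qquad m(s/t+dY)<wH/2. \tag{8}$$

Set $\tau_2=(p_0+p)/2$, $\tau_3=p+\varepsilon$ and $p_\varepsilon=\pi(h,(1-\varepsilon)s)$. Choose $\varepsilon\in(0,1)$ so small that

$$(1-\varepsilon)Y\ge H,\qquad(1-\varepsilon)H\ge h,\qquad p_\varepsilon>\tau_2, \tag{9}$$

$$0<\tau_3-p_\varepsilon\le\frac w2\big[(1-\varepsilon)H-\tau_3\big]. \tag{10}$$

This is possible because $p_\varepsilon\le p<\tau_3$, both $p_\varepsilon$ and $\tau_3$ tend to $p$ as $\varepsilon\to0$, and $H>p$.

Let $a=\min\{A,1/\pi(1,0)\}$, reading $1/0$ as infinity. Put $R=ms/t+mdY+wH$, and choose $L>aR/\varepsilon$. Advertiser 1 has target $\tau_1=z/a$, where $z=1$ in the *low* profile and $z=t$ in the *high* profile.

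Call $C_i-\tau_iG_i$ the *excess* of advertiser $i$. In equilibrium, it is never positive, and it is negative only at the cap. We use two observations throughout.

- Both $A\tau_2$ and $A\tau_3$ exceed $Ap_0\ge Y$. Advertisers 2 and 3 therefore cannot have negative excess while bidding at most $Y$.
- Type $J_3$ contributes a non-negative amount to advertiser 2's excess. If advertiser 2 wins any of it, the price is at least $b_3\ge\tau_3>s>\tau_2s/Y$.

*(1) In both profiles, $(1-\varepsilon)z\le b_1\le z$.* Advertiser 1 wins all of $Z$, so $G_1>0$. From $\pi(1,0)b_1G_1\le C_1\le\tau_1G_1$ and the cap, we get $b_1\le a\tau_1=z$.

Suppose $b_1<(1-\varepsilon)z$. Then advertiser 1 is below its cap, and its price on $Z$ is $\pi(1,0)b_1\le(1-\varepsilon)\tau_1$. It spends at most $zR$ elsewhere. Its excess is at most $-L\varepsilon z/a+zR<0$, a contradiction.

In particular, advertiser 2 pays at least $b_1Y\ge H>\tau_2$ per unit of $K_2$ that it wins. This type also contributes a non-negative amount to its excess.

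*(2) In the low profile, $b_2=b_1Y$.* If $b_2>b_1Y$, advertiser 2 wins all of $K_2$. Since $\tau_2<h$, its excess is at least $md(H-h)-mh>0$, which is impossible.

If $b_2<b_1Y\le Y$, it wins none of $K_2$. It also wins none of $J_3$, where its score is below $s<b_3$. It wins all of $J_2$, because $b_2\ge\tau_2>s/t\ge b_1s/t$. The price there is at most $\pi(Y,s/t)=p_0<\tau_2$. Its excess is negative while $b_2<Y$, which is also impossible.

*(3) In the low profile, $G_1\ge L+wH/2$.* By step (2), advertiser 2's score on $J_3$ is $b_1s\in[(1-\varepsilon)s,s]$. Advertiser 3 wins all of $J_3$, since $b_3>s$.

Let $\xi$ be advertiser 3's share of $K_3$. If $\xi>0$, then $b_3\ge b_1H\ge(1-\varepsilon)H\ge h$. Its price is then at least $p_\varepsilon$ on $J_3$ and at least $(1-\varepsilon)H$ on $K_3$. A non-positive excess requires

$$\xi w\big[(1-\varepsilon)H-\tau_3\big]\le\tau_3-p_\varepsilon .$$

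By (10), $\xi\le1/2$. Advertiser 1 thus wins at least half of $K_3$, as well as all of $Z$.

*(4) In the high profile, $b_2\le h$.* By step (1), advertiser 1's score on $J_2$ lies in $[(1-\varepsilon)s,s]$. If $b_2>h\ge s$, advertiser 2 wins all of $J_2$ at a price of at least $p_\varepsilon>\tau_2$. The other types contribute non-negatively, so its excess is positive. This is impossible.

*(5) In the high profile, $G_1<L+wH/2$.* By step (4), advertiser 2's score on $J_3$ is at most $hs/Y<s/t$. Advertiser 3 again wins all of $J_3$.

Suppose $b_3\le tH<Y$. Then advertiser 3 pays at most $p_0$ on $J_3$ and spends at most $wY$ on $K_3$. By (8), its excess is at most $p_0-\tau_3+wY<0$, which is impossible.

Hence $b_3>tH\ge b_1H$, and advertiser 1 wins none of $K_3$. By (8),

$$G_1\le L+m(s/t+dY)<L+wH/2 .$$

Steps (3) and (5) give the required strict comparison.

*(6) Normalization.* Multiplying one advertiser's conversion rates by $c>0$, and dividing its target and bid by $c$, preserves scores and equilibrium conditions. We can therefore make the low profile $(\tau,\tau,\tau)$, and the high profile becomes $(t\tau,\tau,\tau)$.

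By homogeneity, multiplying all conversion rates by a common constant also preserves equilibria. We can therefore place every rate in $[0,1]$. Both operations preserve the strict comparison of conversions.

Finally, fix both rival reports at $\tau$. Adding the two incentive constraints between types $\tau$ and $t\tau$ gives $G_1(t\tau)\ge G_1(\tau)$. No selection satisfies this, so no payments are DSIC. $\square$

*Proof of necessity in Theorem 2.* Suppose $T$ contains $0<\tau<\tau'$ with $t=\tau'/\tau<\kappa(\pi_\lambda)$. Then $\lambda t<1-\lambda$, so $\pi_\lambda$ is not $t$-balanced by (3). Apply Theorem 1(3). $\square$

### A.5 Welfare

**Restatement.** If $\pi\ge\pi_\lambda$, truthful targets attain a $(1+\sqrt\lambda)/2$ fraction of optimal welfare. The constant is tight for $\pi_\lambda$ with an inactive cap.

*Proof of Theorem 3.* Discard advertisers with value zero. If $\lambda=1$, then (E1) and (E3) give $b=\vec v$, and the allocation is optimal. Assume $\lambda<1$.

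*(1) The bound.* Fix $i$ and put $\alpha=b_i/v_i\ge1$. Rivals bid at least their values, and $s_i\le\alpha v_iq_i$ wherever $x_i>0$. On those impressions,

$$\max_kv_kq_k\ \le\ \max\{v_iq_i,s_i\}\ \le\ v_iq_i+(1-1/\alpha)s_i .$$

The CPA constraint and $\pi\ge\pi_\lambda$ give

$$\lambda\alpha v_iG_i+(1-\lambda)\int x_is_i\,d\mu\ \le\ v_iG_i .$$

Also, $(1-1/\alpha)(1-\lambda\alpha)=1+\lambda-\lambda\alpha-1/\alpha\le(1-\sqrt\lambda)^2$. Combining these inequalities,

$$\int x_i\max_kv_kq_k\,d\mu\ \le\ \Big(1+\frac{(1-\sqrt\lambda)^2}{1-\lambda}\Big)v_iG_i=\frac{2}{1+\sqrt\lambda}\,v_iG_i .$$

Summing over $i$ proves the bound.

*(2) Tightness.* Let $0<\lambda<1$. Take two advertisers with $v_1=1$ and $v_2=u\in(1,1/\sqrt\lambda)$. A common rescaling places these values in $[0,\bar v]$. Give mass $y=1/((1+\sqrt\lambda)u)$ to the impression $(1,1)$, and mass $1-y$ to $(1,0)$.

At bids $(1/\sqrt\lambda,u)$, advertiser 1 wins everything and spends $\sqrt\lambda+(1-\lambda)yu=1$. This is an equilibrium with $W=1$. As $u\uparrow1/\sqrt\lambda$,

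$$W^{\mathrm{opt}}=1+y(u-1)\ \longrightarrow\ \frac2{1+\sqrt\lambda}.$$

For $\lambda\ge1/2$, these bids are unique by Theorem 1(2). There are no ties, so the equilibrium is unique as well. $\square$

**Restatement.** With strict balance and an inactive cap, translated targets implement the efficient outcome with a non-negative rebate.

*Proof of Corollary 4.* Remove zero reports. Take any allocation $x$ for the bid vector $b=\vec\tau$, with conversions $G_i$ and spends $C_i$. Set the internal target to $\tilde\tau_i=C_i/G_i$ if $G_i>0$, and to $\tilde\tau_i=\tau_i$ otherwise.

Then $\pi(1,0)\tau_i\le\tilde\tau_i\le\tau_i$, so $\tilde\tau_i\le b_i\le A\tilde\tau_i$. Hence $(b,x)$ is an equilibrium at the internal targets. By Theorem 1(2), every equilibrium there has bids $\vec\tau$.

Whichever equilibrium is selected, impressions thus go to the highest reported scores. This is welfare-optimal at truth. It is also monotone, since an impression shared at one report is won outright at every higher report.

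For all but countably many $z$, we have $G_i(z;\vec\tau_{-i})=\int q_i\mathbf 1\{zq_i>s_i\}\,d\mu$. By Fubini's theorem, the integral in (1) equals $\int(\tau_iq_i-s_i)^+\,d\mu$. For the selected equilibrium, it follows that $P_i=\int x_is_i\,d\mu\le C_i$. $\square$

### A.6 Budgets

**Restatement.** With strict balance, an inactive cap and public budgets, bids are unique, every selection is monotone, and $0\le P_i\le C_i\le B_i$.

*Proof of Theorem 5.* Existence is Lemma 1(a). Parts (a) and (b) of Lemma 2 do not use equilibrium conditions, so they remain valid.

*(1) Lemma 2(c) holds with budgets.* Let $k\in S$ have $\tau_k'\le\tau_k$, and suppose $G_k'\ge G_k$.

If $C_k=B_k$, then $G_k'\ge G_k>0$. Lemma 2(b) gives $C_k'>C_k+b_k(G_k'-G_k)\ge B_k$, which violates the budget.

If $C_k<B_k$, then (E1)–(E3) hold for $k$ in the first outcome. As before, $C_k=\tau_kG_k$ and $b_k'>b_k\ge\tau_k\ge\tau_k'$. Moreover, $G_k'>0$: otherwise $C_k'=0<B_k$, and (E3) would force $b_k'=\tau_k'$. The last display in the proof of Lemma 2(c) now applies and gives $G_k'<G_k$, a contradiction.

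*(2) Uniqueness and comparison.* Uniqueness follows from Lemma 2 exactly as in Section A.3.

Now take any two budgeted equilibria whose targets differ only in $\tau_i'>\tau_i$. If their distortion exceeds one, the argument in Case 1 of Proposition 1 gives $G_i'\ge G_i$. That argument needs only $t>1$, strict $t$-balance and Lemma 2.

Otherwise $b'=b$, and (5) gives $C_i'-C_i=b_i(G_i'-G_i)$. If $C_i'=B_i$, the left side is non-negative, so $G_i'\ge G_i$. If $C_i'<B_i$, then

$$\tau_i<\tau_i'\le b_i\le A\tau_i<A\tau_i',$$

and (E2) gives $C_i'=\tau_i'G_i'\ge\tau_iG_i'$. Hence $b_i(G_i'-G_i)\ge\tau_i(G_i'-G_i)$, and again $G_i'\ge G_i$.

Every selection is therefore monotone, and payment (1) is non-negative, DSIC and IR.

*(3) The payment is at most gross spend.* If $C_i=\tau_iG_i$, this follows directly from (1). Otherwise $C_i<\tau_iG_i$, so $G_i>0$. Because the cap is inactive, this also forces $C_i=B_i$.

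Let $c=C_i/G_i<\tau_i$. Since $c\ge\pi(1,0)b_i$, we have $b_i\le Ac$. The same outcome is therefore a budgeted equilibrium when $i$'s target is changed to $c$. By step (2), every equilibrium at a report $z>c$ gives $i$ at least $G_i$ conversions. Consequently,

$$P_i\ \le\ \tau_iG_i-(\tau_i-c)G_i=C_i\le B_i .\qquad\square$$

## B Related Work

**Truthfulness of reported targets.** The AMG formulation and the use of Myerson's payment as an end-of-day rebate come from Anonymous (2026). We use that payment unchanged. Our contribution is to determine when its monotonicity hypothesis holds once rivals' bids adjust.

Alimohammadi et al. (2023) show that standard auctions can reward misreported constraints, and obtain a positive result for first price with uniform bidding. Li & Tang (2022) exhibit second-price non-monotonicity by following a transition between equilibria. Liaw & Zhu (2025) obtain positive second-price results under weaker incentive notions that account for multiple equilibria.

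Second-price non-monotonicity is therefore not new. Theorem 1(3) adds three things: it covers every unbalanced rule, it holds at every ratio for which (2) fails, and it compares all equilibria at the two reports. These features make our necessary and sufficient conditions meet.

**Uniqueness of pacing equilibria.** Conitzer et al. (2022a) prove uniqueness and monotonicity properties for first-price budget pacing. Afiouni & Kroer (2026a) extend first-price pacing theory to a broader class of first-price-like mechanisms. Conitzer et al. (2022b) show that second-price equilibria need not be unique. We follow this line of work in making tie-splitting part of the equilibrium.

The closest result to our sufficiency argument is that of Afiouni & Kroer (2026b). They study smooth, tie-free second-price markets with budgets, and prove uniqueness and convergence under diagonal dominance of the spend Jacobian. Their condition says that the price effect of rivals, net of displacement, accounts for less than half of a bidder's spend. Their constant $1/2$ and ours both arise from homogeneity, and Lemma 2 can be read as a nonsmooth counterpart of the classical diagonal-dominance argument.

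Their hypothesis is a sufficient condition on a given market. Balance is a condition on the pricing rule. It applies to CPA constraints and to markets with ties, and it is both necessary and sufficient for implementability.

**Hybrid prices and chains of price-setters.** Heymann (2019) derives symmetric equilibria for CPA-constrained buyers under mixtures of first and second price. Paes Leme et al. (2024) compare auto-bidding dynamics under such mixtures. They also build networks in which a runner-up suppresses a winner's multiplier by raising its price. Li & Tang (2022) use the same inversion in their circuit gadgets, together with expensive goods that pin a multiplier to a chosen level. Our counterexample borrows both devices. We are not aware of earlier work establishing the balance characterization, the sharp menu spacing, or the welfare ratio of Theorem 3 for $0<\lambda<1$.
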